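\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,noend]{algorithm2e}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\items}{\mathcal{M}}
\newcommand{\agents}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title{On the Existence of Envy-Free Allocations\\ for Pairwise Uncorrelated Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n\ge3$ agents with arbitrary valuations over $m$ indivisible items, where $n$ divides $m$. For large $m$, envy-free allocations are known to exist with high probability once the items are renamed by mutually independent uniform permutations, one per agent. We show that this follows from a deterministic statement about \emph{pairs} of agents.

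We measure the correlation between two agents by how they rate six overlapping random bundles. We prove that if every pair has correlation at most $n^{-C}$, for a large absolute constant $C$, then a complete and exactly envy-free allocation exists, and a randomized algorithm finds one in polynomial time from comparison queries. The valuations need not be monotone or have any other structure.

It follows that \emph{pairwise} independent uniform renamings give envy-freeness with probability $1-n^{O(1)}/m$, even if an adversary afterwards rewrites an $n^{-O(1)}$ fraction of each agent's values for bundles of size $m/n$. It also follows that, once $m$ exceeds a polynomial in $n$, a total of $O(\log n)$ random bits suffices to rename the items so that any given valuations admit an envy-free allocation with probability at least $1-1/n$. This number of bits is optimal up to a constant factor.
\end{abstract}

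\section{Introduction}

A set $\items$ of $m$ indivisible items is to be divided among a set $\agents$ of $n$ agents, and agent $i$ values bundles according to an arbitrary function $v_i:2^{\items}\to\mathbb R$. We seek an \emph{envy-free} allocation: a partition $(A_1,\dots,A_n)$ of the items with $v_i(A_i)\ge v_i(A_j)$ for all $i,j$. There may be none, and for monotone valuations even the relaxation EFX can be infeasible~\cite{AMM26}. Which instances admit one?

Benad\`e, Halpern, Psomas and Verma~\cite{BHPV24} proposed a probabilistic answer. In their model, worst-case valuations are fixed, and then each agent's items are renamed by an independent uniformly random permutation. For two agents and even $m$, they proved that an envy-free allocation exists with probability $1-O(1/m)$. Their proof starts from a deterministic fact: such an allocation exists unless the two agents prefer the same side of every balanced split. For two agents, then, non-existence is explained by agreement, and randomness only serves to make agreement unlikely.

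They left the case $n\ge3$ open. Manurangsi~\cite{Man26} recently settled it by the second moment method, bounding the failure probability by $O(n^2/m^{1/180})$ when $n$ divides $m$. That argument multiplies probabilities across agents, so it needs all $n$ renamings to be mutually independent. It also does not say which property of an instance makes envy-freeness possible. In particular, three or more agents might block every allocation through a joint dependence that is invisible in each pair. We show that this cannot happen.

\subsection{Our Contribution}

Throughout, $n\ge3$ and $m=qn$. Divisibility cannot be dropped, as the valuations $v_i(S)=|S|$ show.

\paragraph{Our condition.}
Arrange the items in $q$ rows of $n$, in any way. Draw six random bundles, each with one item per row, which overlap according to a prescribed pattern. Ask agent $i$ whether the first four are all above some threshold of hers, and ask agent $j$ the same about the last two. We call the agents \emph{$\delta$-uncorrelated} if the two answers have covariance at most $\delta$ in absolute value, for all thresholds and all patterns whose probabilities have a common denominator of at most $1/\delta$ (Definition~\ref{def:uncorr}). This is a deterministic property of two rankings of bundles.

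\paragraph{EF allocations under uncorrelated valuations.}
Our main result, Theorem~\ref{thm:main}, is that an envy-free allocation exists whenever every two agents are $n^{-C}$-uncorrelated, where $C$ is an absolute constant. Given the arrangement, a randomized algorithm finds one in polynomial time. Thus every instance with $n\mid m$ and no envy-free allocation contains \emph{two} agents whose dependence can be detected with six bundles. The tolerance does not depend on $m$, and it has to shrink polynomially with $n$.

\paragraph{EF allocations under limited randomness.}
In Theorem~\ref{thm:random} we deduce that pairwise independent uniform renamings give envy-freeness with probability $1-n^{O(1)}/m$. The dependence on $m$ is optimal. More generally, among $k$ agents renamed in this way, with probability $1-k^2n^{O(1)}/m$ \emph{every} group of $n$ has an envy-free allocation. This remains true if an adversary who sees the renamings rewrites an $n^{-O(1)}$ fraction of each agent's values for bundles of size $q$.

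The model of~\cite{BHPV24} uses about $nm\log m$ random bits. In Theorem~\ref{thm:bits} we show that, when $m$ exceeds a polynomial in $n$, the number needed is $\Theta(\log n)$ in total, regardless of $m$. That is, there is one list of $n^{O(1)}$ ways to rename the items such that, for any valuations, all but a $1/n$ fraction of the list lead to an instance with an envy-free allocation.

Our exponents are very large and we have not computed them. For mutually independent renamings, we do not improve on the sufficient condition $m=\omega(n^{360})$ of~\cite{Man26}.

\paragraph{Techniques.}
We want each agent to receive one of her best $n^{-O(1)}$ fraction of bundles, and to see no such bundle elsewhere. We reveal a uniformly random allocation gradually and track each agent's conditional chance of receiving such a bundle. As in It\^o's product rule, the product of these $n$ martingales is almost a martingale if their increments are small and pairwise uncorrelated.

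There are two obstacles. First, arbitrary valuations can all jump when the last few items are revealed, and pairwise information cannot control three simultaneous jumps. We therefore complete the bundles one after another. Second, the allocations we want form an $n^{-\Theta(n)}$ fraction of all allocations, so they could all lie inside an error event of probability $n^{-O(1)}$. We rule this out with a hypercontractive supermartingale, which shows that conditioning on the success of all agents distorts what any four of them see by only a polynomial factor. This step is what makes the tolerance polynomial rather than exponential in $n$.

\subsection{Related Work}

For random additive valuations, the study of envy-freeness began with Dickerson et al.~\cite{DGK14}; see~\cite{MS21,BG22} for sharper bounds and~\cite{BFGP22} for a smoothed model. Deterministic conditions are also known in the additive case. Gorantla, Marwaha and Velusamy~\cite{GMV23} showed that pairwise distinct valuations admit an envy-free allocation when every item has enough copies. Gagushin, Mertzanidis and Psomas~\cite{GMP25} gave explicit bounds in terms of pairwise distances between value vectors. Both works use linear programs over fractional allocations. We know of no earlier pairwise condition for $n\ge3$ agents with arbitrary valuations.

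The closest work is that of Manurangsi~\cite{Man26}. It also replaces envy-freeness by a condition on top-ranked bundles, and uses hypercontractivity to show that two disjoint bundles are rarely both top-ranked; our inequality~\eqref{eq:sse} is a version of its Lemma~3.1. Our condition is modeled on the four-cycle test for quasirandom graphs of Chung, Graham and Wilson~\cite{CGW89}. Lemma~\ref{lem:rename} uses the principle, familiar from Gowers~\cite{Gow08}, that high-dimensional representations force mixing. The algorithm simulates a product of Doob $h$-transforms.

\section{Preliminaries}

Let $\agents=[n]$. Allocations are complete, and we abbreviate envy-free as EF. An \emph{array} is a bijection between $\items$ and $[q]\times[n]$, viewed as $q$ rows of $n$ items. A \emph{transversal} is a bundle with one item from each row, identified with a point of $[n]^q$. The \emph{density} of $T\subseteq[n]^q$ is $|T|/n^q$.

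Each agent ranks bundles by a strict order consistent with $v_i$, with ties broken in any fixed way. A \emph{comparison query} asks which of two bundles an agent ranks higher. A \emph{top set} of an agent is a set $T\subseteq[n]^q$ consisting of her $|T|$ best transversals.

A \emph{pattern} is a distribution on $[n]^6$ that is invariant under relabeling $[n]$ in all six coordinates at once. It has \emph{denominator} $d\in\mathbb N$ if all its probabilities are multiples of $1/d$. Sampling each row independently from a pattern gives six transversals $z^1,\dots,z^6$, each of which is uniformly distributed.

\begin{definition}[Uncorrelated agents]\label{def:uncorr}
Fix an array. Agents $i$ and $j$ are \emph{$\delta$-uncorrelated} if, for every pattern with denominator at most $1/\delta$ and all top sets $T_i$ of $i$ and $T_j$ of $j$,
\begin{equation}\label{eq:test}
\left|\Cov\left(\one[z^1,z^2,z^3,z^4\in T_i],\ \one[z^5,z^6\in T_j]\right)\right|\le\delta,
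\end{equation}
and the same holds with $i$ and $j$ exchanged.
\end{definition}

Norms of functions are taken with respect to probability measures. We use the orthogonal (Efron--Stein) decomposition $f=\sum_{I\subseteq[q]}f^{=I}$ of a function of independent rows~\cite[Chapter 8]{OD14}. Suppose the rows $(y_r,y'_r)$ of two transversals are independent, have relabeling-invariant laws, and satisfy $\Pr[y_r=y_r']=\alpha_r$. Then
\begin{equation}\label{eq:es}
\E[f(y)f(y')]=\sum_{I\subseteq[q]}\|f^{=I}\|_2^2\prod_{r\in I}\frac{n\alpha_r-1}{n-1}.
\end{equation}
We also need a hypercontractive inequality, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:hyper}
Let $(Y_r,Z_r)_r$ be finitely many independent pairs of finite-valued random variables. Suppose the law of each pair has density at most $1+\kappa$ with respect to the product of its marginals, where $\kappa\le1/2$. Let $\theta=1-3\kappa/4$. Then $\|\E[u(Y)\mid Z]\|_2\le\|u(Y)\|_{1/\theta}$ for every $u\ge0$.
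\end{lemma}

We write $X\lesssim Y$ if $X\le n^cY$ for an absolute constant $c$. The constant $c$ may change from line to line, and never depends on the parameters $K,\eta,\delta$ introduced below.

\section{Uncorrelated Valuations}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $n\ge3$ divide $m$, and let the valuations be arbitrary. If, for some array, every two agents are $n^{-C}$-uncorrelated, then there is an EF allocation whose bundles are transversals. Given the array, a randomized algorithm with comparison queries finds one in time polynomial in $m$, with probability at least $3/4$.
\end{theorem}

Let $\delta=n^{-C}$. If all six bundles are equal and both top sets are singletons, the left side of~\eqref{eq:test} is at least $n^{-2q}$. The hypothesis therefore forces $q\ge C/2$, and we may assume $q\ge460$. Fix any top sets $T_i$ whose densities $\eps_i$ satisfy
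\begin{equation}\label{eq:levels}
n^{-460}\le\eps_i\le n^{-450}\quad(i<n),\qquad n^{-50}\le\eps_n\le n^{-40}.
\end{equation}
Write $\eps=n^{-460}$. An allocation $(x^1,\dots,x^n)$ into transversals is \emph{good} if $x^i\in T_i$ and $x^j\notin T_i$ for all $i\ne j$. Good allocations are EF.

In Section~\ref{sec:setup} we state three lemmas and deduce that a good allocation exists. We prove the lemmas in Sections~\ref{sec:errors}--\ref{sec:transfer} and give the algorithm in Section~\ref{sec:alg}.

\subsection{Revealing a random allocation}\label{sec:setup}

Give the items of each row $r$ to the agents by an independent uniform permutation $\sigma_r$, so that $x^i_r=\sigma_r(i)$. Let $K$ be a positive integer and $H=(n-1)K+1$. Each row independently draws $(p_r,t_r)$ uniformly from $[n-1]\times[K]$; these draws form the \emph{schedule}. We reveal the allocation in $H$ steps:
\begin{itemize}
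\item Row $r$ is \emph{opened} at step $t_r$. This reveals $\sigma_r$ up to exchanging the items of agents $p_r$ and $p_r+1$.
\item Row $r$ is \emph{closed} at step $\min(p_rK+t_r,H)$. This reveals $\sigma_r$ fully.
\end{itemize}
Let $\cF_t$ be generated by the schedule and the first $t$ steps, and write $\E_t=\E[\,\cdot\mid\cF_t]$. The \emph{view} $V_i(t)$ lists, for each row, the set of items that agent $i$ may still receive. For $S\subseteq\agents$, let $V_S=(V_i)_{i\in S}$. Two properties can be checked row by row.
\begin{itemize}
\item[(P1)] At each step $t>K$, only the views of two consecutive agents, determined by $t$, can change. At step $H$ these agents are $n-1$ and $n$.
\item[(P2)] Given $\cF_t$, the law of $(V_S(s))_{s\ge t}$ depends only on the schedule and $V_S(t)$.
\end{itemize}
The \emph{martingales of agent $i$} are
\[
M_i(t)=\Pr[x^i\in T_i\mid\cF_t]\qquad\text{and}\qquad M_{ij}(t)=\Pr[x^i,x^j\in T_i\mid\cF_t]\quad(j\ne i).
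\]
We have $M_i(0)=\eps_i$. The pair $(x^i_r,x^j_r)$ has density at most $n/(n-1)\le3/2$ with respect to the product of its marginals. So Cauchy--Schwarz and Lemma~\ref{lem:hyper} give
\begin{equation}\label{eq:sse}
M_{ij}(0)\le\|\one_{T_i}\|_2\,\|\one_{T_i}\|_{8/5}=\eps_i^{9/8}.
\end{equation}

\paragraph{Errors.}
When the step $t$ is understood, let $b_l=M_l(t)-M_l(t-1)$. For $S\subseteq\agents$, let $U(S)$ be the set of agents $l$ with $|l-s|\ge2$ for all $s\in S$. An \emph{$S$-replica} of step $t$ is a second outcome of that step, such that the two outcomes are independent and identically distributed given $\cF_{t-1}$ and $V_S(t)$. A tilde marks quantities computed from the replica.

An \emph{error process} is a sequence $(X_t)_{1\le t\le H}$ of one of the following forms.
\begin{itemize}
\item[(a)] $X_t=|\E_{t-1}[a\,b_l]|$, where $a$ is the increment of a fixed martingale of an agent other than $l$.
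\item[(b)] $X_t=\one[t<H]\cdot\E_{t-1}|a\,b_l\,b_{l'}|$, where $a$ is the increment of a fixed martingale of any agent, and $l\ne l'$.
\item[(c)] $X_t=\one[t<H]\cdot\big(|\E_{t-1}[b_l\tilde b_{l'}]|+\E_{t-1}[b_l^2\,|\tilde b_{l'}|]\big)$ for an $S$-replica, where $|S|\le4$ and $l\ne l'$ lie in $U(S)$.
\end{itemize}
There are $n^{O(1)}$ error processes. Let $e_t$ be the sum of their values at step $t$.

Each $X_t$ is a function of the schedule and of the views at time $t-1$ of at most four agents, which we call the \emph{support} of $X$. For (a) and (b) this follows from (P2). For (c) the support is $\{l,l'\}$. Indeed, if $t\le K$, the rows being opened are independent of the past, given the schedule. If $t>K$ and $V_l$ or $V_{l'}$ can change, then $V_S$ cannot, so the step and its replica are independent given $\cF_{t-1}$.

\paragraph{Weights.}
Let $\eta>0$. Step $t$ is \emph{safe} if $M_l(t-1)\ge n^{-5}\eps_l$ for every $l$, and $\sum_{s\le t}X_s\le\eta$ for every error process $X$. Safety of step $t$ is determined by $\cF_{t-1}$. Let $\tau$ be the largest $t\in\{0,\dots,H\}$ such that steps $1,\dots,t$ are safe. Then $\tau$ is a stopping time, and
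\begin{equation}\label{eq:budget}
\sum_{t\le\tau}e_t\lesssim\eta.
\end{equation}
At a safe step, let $\Delta_l=b_l/M_l(t-1)$, so that $\Delta_l\ge-1$ and $|\Delta_l|\lesssim|b_l|\le1$. The outcome of the step is \emph{tame} if at most two agents have $|\Delta_l|>1/n$. For $t\le\tau$, let $\chi_t$ be the indicator that the first $t$ outcomes are tame, and define
\[
W^U_t=\chi_t\prod_{l\in U}\frac{M_l(t)}{\eps_l}\quad(U\subseteq\agents),\qquad W_t=W_t^{\agents}.
\]
The next three lemmas assume that $\eta\le n^{-c}$ and $K\delta\le n^{-c}$ for a sufficiently large absolute constant $c$.

\begin{lemma}[Errors are small]\label{lem:errors}
Every error process satisfies $\E\sum_{t\le H}X_t\le4H\sqrt\delta+\sqrt{4n/K+16H\delta}$.
\end{lemma}

\begin{lemma}[Weight is conserved]\label{lem:mass}
For every $U\subseteq\agents$, we have $0.99\le\E W^U_\tau\le1.01$. For all $i\ne j$ and $U=\agents\setminus\{i,n\}$, we have $\E[M_{ij}(\tau)W^U_\tau]\le4\eps_i^{9/8}$.
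\end{lemma}

\begin{lemma}[Rare events have little weight]\label{lem:transfer}
Every error process satisfies
\[
\E\Big[W_\tau\cdot\one\Big[\tau<H,\ \sum_{t\le\tau+1}X_t>\eta\Big]\Big]\lesssim\Pr\Big[\sum_{t\le H}X_t>\eta\Big]^{1/2}.
\]
\end{lemma}

\begin{proof}[Proof of existence in Theorem~\ref{thm:main}]
Choose $1/\eta$, then $K$, and then $1/\delta$ to be sufficiently large constant powers of $n$. The \emph{weight} of an event $\mathcal E$ is $\E[W_\tau\one_{\mathcal E}]$. By Lemma~\ref{lem:mass}, the total weight is at least $0.99$.

If $\tau<H$, then step $\tau+1$ is unsafe for one of two reasons. The first is that $M_l(\tau)<n^{-5}\eps_l$ for some $l$. Then $W_\tau\le n^{-5}W_\tau^{\agents\setminus\{l\}}$, so this case has weight at most $1.01n^{-4}<0.02$. The second is that some error process has accumulated more than $\eta$. By Lemmas~\ref{lem:errors} and~\ref{lem:transfer}, Markov's inequality, and the choice of $K$ and $\delta$, this case has weight at most $0.01$.

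Now fix $i\ne j$, let $U=\agents\setminus\{i,n\}$, and consider the event that $\tau=H$ and $x^j\in T_i$. If $i\ne n$, then $W_\tau\le M_{ij}(\tau)W^U_\tau/(\eps_i\eps_n)$ on this event, so its weight is at most $4\eps_i^{1/8}/\eps_n\le4n^{-6}$. If $i=n$, then $W_\tau=M_{nj}(\tau)W^U_\tau/\eps_n$ on this event, so its weight is at most $4\eps_n^{1/8}\le4n^{-5}$. Summing over $i$ and $j$ gives at most $8n^{-4}<0.1$.

Finally, $W_H>0$ implies that $x^i\in T_i$ for all $i$. Hence
\begin{equation}\label{eq:good}
\E\big[W_\tau\cdot\one[\tau=H\text{ and the allocation is good}]\big]\ge0.85,
\end{equation}
and a good allocation exists.
\end{proof}

\subsection{Errors are small: The proof of Lemma~\ref{lem:errors}}\label{sec:errors}

We first record the purpose of the schedule.

\begin{claim}\label{claim:smooth}
At each step $t<H$, all agents $l$ except at most one satisfy $\E b_l^2\le2n/K$.
\end{claim}

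\begin{proof}
Let $y,y'$ be copies of $x^l$ that are independent given $\cF_t$. Averaged over the schedule, their rows are i.i.d. Let $\alpha_t=\Pr[y_r=y'_r]$ and $\rho_t=(n\alpha_t-1)/(n-1)\in[0,1]$. By~\eqref{eq:es}, $\E M_l(t)^2=\sum_dw_d\rho_t^d$, where the $w_d\ge0$ do not depend on $t$ and have sum at most $1$.

A given row is opened or closed at step $t<H$ with probability at most $1/K$, so $0\le\rho_t-\rho_{t-1}\le1/K$. Since $d\rho^{d-1}\le1/(1-\rho)$ for $0\le\rho<1$, whenever $\rho_t<1$ we have
\[
\E b_l^2=\sum_dw_d(\rho_t^d-\rho_{t-1}^d)\le\frac1{K(1-\rho_t)}.
\]
Suppose that, with probability at least $1/(n-1)$, agent $l$ still has two or more possible items in a given row at time $t$. Then $1-\rho_t\ge1-\alpha_t\ge1/(2n)$, which gives the bound. This applies to every agent when $t\le K$. When $pK<t\le(p+1)K$ with $1\le p\le n-2$, it applies to agent $p+1$, because the rows with $p_r=p+1$ are not yet closed. In that case $b_l=0$ for $l\notin\{p,p+1\}$, so only agent $p$ can be an exception.
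\end{proof}

The hypothesis of the theorem enters through the next claim.

\begin{claim}\label{claim:cov}
Fix a step $t$ and agents $i\ne l$. Let $a$ be the increment of a martingale of $i$. Let $b$ be either $b_l$, or $\tilde b_l$ for an $S$-replica with $|S|\le4$. Let $(a',b')$ be either $(a,b)$ itself or a copy that is independent of it given $\cF_{t-1}$. Then $|\Cov(aa',bb')|\le16\delta$.
\end{claim}

\begin{proof}
Expanding the four increments gives $16$ terms $\pm\Cov(AA',BB')$. Here $A,A'$ are values of the martingale of $i$, and $B,B'$ are values of $M_l$, at four partially revealed allocations. Complete these four allocations at random, independently of each other. Then $AA'$ is the conditional probability that four bundles lie in $T_i$, with each bundle listed twice if the martingale is $M_i$. Likewise, $BB'$ is the conditional probability that two bundles lie in $T_l$. The two events are conditionally independent, so $\Cov(AA',BB')$ is the covariance of their indicators.

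The whole experiment, including the schedule, is i.i.d.\ across rows and invariant under relabeling a row. So the six bundles are drawn from a pattern. Within a row, they involve a bounded number of entries of a bounded number of copies of $\sigma_r$. Given $(p_r,t_r)$, these entries can be generated by a bounded number of uniform choices, each from a set of size $2$ or of size $n-s$ with $s$ bounded. Hence the pattern has a denominator $\lesssim K$, which is at most $1/\delta$, and~\eqref{eq:test} applies.
\end{proof}

If $(a',b')$ is the independent copy, then $\E[bb']=0$, and Claim~\ref{claim:cov} gives $\E[(\E_{t-1}[ab])^2]\le16\delta$. Thus errors of type (a), and the first term in type (c), have expected sum at most $4H\sqrt\delta$.

Now take $(a',b')=(a,b)$. For $l\ne l'$, the two claims give
\[
\sum_{t<H}\E[b_l^2b_{l'}^2]\le\sum_{t<H}\E b_l^2\,\E b_{l'}^2+16H\delta\le\frac{2n}K\sum_{t<H}(\E b_l^2+\E b_{l'}^2)+16H\delta\le\frac{4n}K+16H\delta,
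\]
and the same holds with $\tilde b_{l'}$ in place of $b_{l'}$. Here we used that the increments $a$ of a $[0,1]$-valued martingale satisfy $\sum_t\E a^2\le1$. By the same fact and Cauchy--Schwarz, errors of type (b), and the second term in type (c), have expected sum at most $\sqrt{4n/K+16H\delta}$. \qed

\subsection{Weight is conserved: The proof of Lemma~\ref{lem:mass}}\label{sec:mass}

\begin{claim}\label{claim:product}
Let $(y_l)$ be at most $n$ random variables with $|y_l|\lesssim1$. Let $\mathcal E$ be an event on which all but at most four of them satisfy $|y_l|\le3/n$. Then
\[
\Big|\E\Big[\one_{\mathcal E}\prod_l(1+y_l)\Big]-1-\sum_l\E y_l\Big|\lesssim\Pr[\mathcal E^c]+\sum_{l<l'}|\E[y_ly_{l'}]|+\sum_{l<l'<l''}\E|y_ly_{l'}y_{l''}|.
\]
\end{claim}

\begin{proof}
Let $Q=1+\sum_ly_l+\sum_{l<l'}y_ly_{l'}$. Since $|Q|\lesssim1$, we have $|\E[\one_{\mathcal E}Q]-\E Q|\lesssim\Pr[\mathcal E^c]$. Also,
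\[
\Big|\prod_l(1+y_l)-Q\Big|\le\prod_l(1+|y_l|)\sum_{l<l'<l''}|y_ly_{l'}y_{l''}|,
\]
and $\prod_l(1+|y_l|)\lesssim1$ on $\mathcal E$.
\end{proof}

\begin{claim}\label{claim:stop}
Let $R_t\ge0$ be adapted to $(\cF_t)$, and let $\tau'\le\tau$ be a stopping time. If $\E_{t-1}R_t\le(1+n^ce_t)R_{t-1}$ whenever $t\le\tau'$, and $\eta$ is a sufficiently small power of $n$, then $\E R_{\tau'}\le1.01\,\E R_0$. Similarly, $\E_{t-1}R_t\ge(1-n^ce_t)R_{t-1}$ implies $\E R_{\tau'}\ge0.99\,\E R_0$.
\end{claim}

\begin{proof}
Since $e_t$ is determined by $\cF_{t-1}$, optional stopping applies to $R_t/\prod_{s\le t}(1\pm n^ce_s)$. By~\eqref{eq:budget}, the products lie in $[0.99,1.01]$.
\end{proof}

Fix a safe step $t$ and condition on $\cF_{t-1}$. If the outcome is not tame, then $|\Delta_l\Delta_{l'}\Delta_{l''}|>n^{-3}$ for three distinct agents, which by (P1) requires $t<H$. So the errors of type (b) give
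\begin{equation}\label{eq:tame}
\Pr[\text{not tame}\mid\cF_{t-1}]\lesssim e_t.
\end{equation}
Apply Claim~\ref{claim:product} to the mean-zero variables $\Delta_l$, $l\in U$. The pair terms are bounded by errors of type (a). The triple terms are bounded by errors of type (b) if $t<H$, and vanish if $t=H$. Therefore
\begin{equation}\label{eq:onestep}
\Big|\E_{t-1}\Big[\one[\text{tame}]\prod_{l\in U}(1+\Delta_l)\Big]-1\Big|\lesssim e_t.
\end{equation}
Since $W_0^U=1$, Claim~\ref{claim:stop} gives the first statement.

For the second, let $A(t)=M_{ij}(t)+\eps_i^{9/8}$, with increment $a$. Repeat the argument with the additional mean-zero variable $y_0=a/A(t-1)$, which satisfies $|y_0|\lesssim|a|$. The new pair terms are of type (a), because $i\notin U$. The new triple terms are of type (b) if $t<H$. If $t=H$ they vanish: since $n\notin U$, only $y_0$ and $\Delta_{n-1}$ can be nonzero. Hence $\E[A(\tau)W^U_\tau]\le1.01A(0)\le4\eps_i^{9/8}$, by~\eqref{eq:sse}. \qed

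\subsection{Rare events have little weight: The proof of Lemma~\ref{lem:transfer}}\label{sec:transfer}

If $n<40$, then $W_\tau\le\eps^{-40}\lesssim1$ and we are done. So let $n\ge40$. Let $S$ be the support of $X$, let $U=U(S)$, and let $\theta=1-15/n$. Define
\[
P_t=\Pr\Big[\sum_{s\le H}X_s>\eta\ \Big|\ \cF_t\Big],\qquad R_t=\chi_t\sqrt{P_t}\,\prod_{l\in U}\Big(\frac{M_l(t)}{\eps_l}\Big)^{\theta}.
\]
On the event in the lemma, $P_\tau=1$. Each ratio $M_l/\eps_l$ is at most $1/\eps$, and at most $12$ agents lie outside $U$. So on that event,
\[
W_\tau\le\eps^{-12}\,\eps^{-n(1-\theta)}R_\tau=\eps^{-27}R_\tau.
\]
We will show that every safe step $t<H$ satisfies
\begin{equation}\label{eq:super}
\E_{t-1}R_t\le(1+n^ce_t)R_{t-1}.
\end{equation}
Claim~\ref{claim:stop} with $\tau'=\min(\tau,H-1)$ then gives $\E R_{\tau'}\le1.01\,\E\sqrt{P_0}\le1.01\sqrt{\E P_0}$, which proves the lemma.

Fix such a step. Let $u_l=(1+\Delta_l)^\theta$ and $D=\one[\text{tame}]\prod_{l\in U}u_l$, and take an $S$-replica. By (P2), $P_t$ is determined by $\cF_{t-1}$ and $V_S(t)$. Conditioning on $V_S(t)$ and applying Cauchy--Schwarz gives
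\[
\E_{t-1}\big[\sqrt{P_t}\,D\big]\le\sqrt{P_{t-1}}\cdot\big(\E_{t-1}[D\tilde D]\big)^{1/2}.
\]
It remains to show that $\E_{t-1}[D\tilde D]\le1+n^ce_t$. We apply Claim~\ref{claim:product} to the variables $y_l=u_l\tilde u_l-1$, $l\in U$, and to the event $\mathcal E$ that both outcomes are tame. By~\eqref{eq:tame}, $\Pr[\mathcal E^c\mid\cF_{t-1}]\lesssim e_t$.

\paragraph{Linear terms.}
We show that $\E_{t-1}y_l\le0$. If $t>K$, then $u_l$ and $\tilde u_l$ are independent given $\cF_{t-1}$, and each has mean at most $1$ by concavity.

If $t\le K$, consider a row $r$ opened at step $t$. Its entry in $V_l$ is determined by the values of $\sigma_r$ on at most two agents. Its entries in $V_S$ are determined by the values of $\sigma_r$ on at most five agents. These two sets of agents are disjoint, because $l\in U(S)$. So the joint law of the entries has density at most
\[
\frac{n(n-1)}{(n-5)(n-6)}\le1+\frac{20}n
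\]
with respect to the product of the marginals. Lemma~\ref{lem:hyper} with $\kappa=20/n$ gives
\[
\E_{t-1}[u_l\tilde u_l]=\E_{t-1}\big[\E_{t-1}[u_l\mid V_S(t)]^2\big]\le\big(\E_{t-1}[u_l^{1/\theta}]\big)^{2\theta}=\big(\E_{t-1}[1+\Delta_l]\big)^{2\theta}=1.
\]

\paragraph{Higher terms.}
Let $\beta_l=|\Delta_l|+|\tilde\Delta_l|\lesssim1$. For $\Delta\ge-1$, we have $|(1+\Delta)^\theta-1|\le|\Delta|$ and $|(1+\Delta)^\theta-1-\theta\Delta|\le\Delta^2$. Hence
\[
|y_l-\theta(\Delta_l+\tilde\Delta_l)|\le\beta_l^2,\qquad|y_l|\le\beta_l+\beta_l^2\lesssim\beta_l.
\]
In particular, on $\mathcal E$ all but four of the $y_l$ satisfy $|y_l|\le3/n$. The step and its replica are exchangeable. So for distinct $l,l'\in U$, the errors of types (a), (b) and (c) give
\[
\big|\E_{t-1}[(\Delta_l+\tilde\Delta_l)(\Delta_{l'}+\tilde\Delta_{l'})]\big|\lesssim e_t,\qquad\E_{t-1}[\beta_l^2\beta_{l'}]\lesssim e_t.
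\]
It follows that $|\E_{t-1}[y_ly_{l'}]|\lesssim e_t$. Since $\beta_l\beta_{l'}\beta_{l''}\le(\beta_l^2+\beta_{l''}^2)\beta_{l'}$, the triple terms are also $\lesssim e_t$. Claim~\ref{claim:product} now gives~\eqref{eq:super}. \qed

\subsection{Finding the allocation}\label{sec:alg}

Algorithm~\ref{alg} runs the process above, favoring outcomes that raise the product of the agents' chances. Let $B=3(n^5/\eps)^2$. At a safe step, $1+\Delta_l\le n^5/\eps$ for every $l$, so every tame outcome has $\prod_l(1+\Delta_l)\le B$.

\begin{algorithm}[ht]
\caption{Weighted Revelation}\label{alg}
\DontPrintSemicolon
For each agent $i$, draw $n^{455}$ uniform transversals ($n^{45}$ if $i=n$), and let $T_i$ consist of the transversals that she ranks at least as high as the best of them\;
Draw a schedule\;
\For{$t=1,\dots,H$}{
\Repeat{a candidate is accepted (report failure after $n^{O(1)}$ attempts)}{
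Draw a candidate outcome of step $t$ from its law given $\cF_{t-1}$\;
Estimate each ratio $M_l(t)/M_l(t-1)$ by $\hat r_l$, using $n^{O(1)}$ fresh random completions (set $\hat r_l=0$ if the estimated denominator is $0$)\;
Accept the candidate with probability $\min(1,\prod_l\hat r_l/B)$\;
}}
\Return{the allocation if it is EF, and failure otherwise}
\end{algorithm}

\begin{proof}[Proof of the algorithmic part of Theorem~\ref{thm:main}]
Testing membership in $T_i$ takes one comparison, so the running time is polynomial. The densities violate~\eqref{eq:levels} with probability at most $n(n^{-5}+e^{-n^5})<0.03$. Assume that they satisfy it.

Let $D_t=\one[\text{tame}]\prod_{l\in\agents}(1+\Delta_l)$. Consider an ideal process that draws each safe step with density $D_t/\E_{t-1}D_t$ and halts at the first unsafe step. On $\{\tau=H\}$, its law has density $W_H/\prod_t\E_{t-1}D_t$, which is at least $W_H/1.01$ by~\eqref{eq:budget} and~\eqref{eq:onestep}. By~\eqref{eq:good}, it outputs a good allocation with probability at least $0.84$.

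Let $\zeta$ be any fixed negative power of $n$, and consider a safe step. With polynomially many samples, $B$ times the acceptance probability of each tame candidate is within $\zeta$ of $D_t$. The other candidates have total probability $\lesssim e_t$, by~\eqref{eq:tame}. Since $\E_{t-1}D_t\ge1/2$, each attempt succeeds with probability at least $1/(4B)$, and polynomially many attempts all fail with probability at most $\zeta$. So the actual and ideal steps are within total variation distance $\lesssim\zeta+e_t$. Coupled step by step, the two processes separate by time $\tau$ with probability $\lesssim H\zeta+\eta$, which is below $0.01$ for suitable $\eta$ and $\zeta$. The algorithm therefore succeeds with probability at least $0.8$.
\end{proof}

\section{Renaming with Limited Randomness}

As in~\cite{BHPV24}, renaming $v$ by $\pi\in S_m$ gives the valuation $v^\pi(A)=v(\pi^{-1}(A))$. Call a random permutation $\pi$ \emph{$\lambda$-mixing} if, for every $f:S_m\to\mathbb R$ with mean zero, the function $g\mapsto\E_\pi f(g\pi)$ has $2$-norm at most $\lambda\|f\|_2$. A uniform permutation is $0$-mixing. So the next theorem applies with $\lambda=0$ to pairwise independent uniform renamings.

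\begin{theorem}\label{thm:random}
There is an absolute constant $C'$ with the following property. Let $n\ge3$ divide $m$, let $k\ge n$, and let $v_1,\dots,v_k$ be arbitrary valuations. Let $\pi_1,\dots,\pi_k$ be random permutations such that $\pi_i^{-1}\pi_j$ is $\lambda$-mixing for all $i\ne j$. With probability at least
\[
1-k^2n^{C'}\Big(\frac1m+\lambda\Big),
\]
every choice of $n$ of the valuations $v_i^{\pi_i}$ admits an EF allocation, even after each is changed arbitrarily on at most an $n^{-C'}$ fraction of the bundles of size $q$. On this event, for each such choice and change, a randomized polynomial-time algorithm with value queries finds an EF allocation with probability at least $1/2$.
\end{theorem}

For fixed $n$, the term $k^2/m$ is tight. In the birthday example of~\cite{BHPV24}, each agent wants a single item, and two of the $k$ agents want the same one with probability $\Omega(\min(1,k^2/m))$.

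\begin{theorem}\label{thm:bits}
There is an absolute constant $C''$ with the following property. Let $n\ge3$ divide $m\ge n^{C''}$. There is a list of at most $n^{C''}$ tuples $(\pi_1,\dots,\pi_n)$ such that, for all valuations $v_1,\dots,v_n$, the instance $(v_1^{\pi_1},\dots,v_n^{\pi_n})$ admits an EF allocation for all but at most a $1/n$ fraction of the tuples. Conversely, for every list of at most $n/2$ tuples, there are additive valuations for which no tuple gives an instance with an EF allocation.
\end{theorem}

Both theorems rest on the following lemma. Fix an array, and let $\Gamma$ be the group of permutations of the items that map rows to rows.

\begin{lemma}[Renaming decorrelates]\label{lem:rename}
Fix a pattern with denominator $d$ and sets $T,T'\subseteq[n]^q$. For uniform $\gamma\in\Gamma$,
\[
\E_\gamma\Big[\Cov\big(\one[z^1,\dots,z^4\in T],\ \one[z^5,z^6\in\gamma T']\big)^2\Big]\le\frac{5d}q.
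\]
\end{lemma}

\subsection{Renaming decorrelates: The proof of Lemma~\ref{lem:rename}}

Let $\nu$ be the law of $(z^5_r,z^6_r)$, and let $\mu=\Pr[z^5_r\ne z^6_r]$, so that $\mu=0$ or $\mu\ge1/d$. We work in $L^2(\nu^{\otimes q})$. Let $\Phi$ be $\Pr[z^1,\dots,z^4\in T\mid z^5,z^6]$ minus its mean. Let $f=\one_{T'}$ and $\Psi=f(z^5)f(z^6)$. Both $\Phi$ and $\Psi$ have norm at most $1$, and the covariance is $\langle\Phi,\gamma\Psi\rangle$.

Write $\gamma=hs$, where $s$ permutes the rows and $h\in S_n^q$ acts within the rows; these are independent and uniform. The isotypic components of $L^2(\nu^{\otimes q})$ under $S_n^q$ are indexed by tuples $\xi=(\xi_1,\dots,\xi_q)$ of irreducible representations of $S_n$. Subscripts denote projections onto them. Schur orthogonality gives
\[
\E_h\langle\Phi,hs\Psi\rangle^2=\sum_\xi\E_h\langle\Phi_\xi,h(s\Psi)_\xi\rangle^2,\qquad
\E_h\langle\Phi_\xi,h(s\Psi)_\xi\rangle^2\le\frac{\|\Phi_\xi\|_2^2\,\|(s\Psi)_\xi\|_2^2}{\prod_r\dim\xi_r}.
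\]
We average over $s$ and split the sum into four cases.

\emph{Non-constant tuples.} Such a tuple has at least $q$ distinct rearrangements, so $\E_s\|(s\Psi)_\xi\|_2^2\le1/q$. These tuples contribute at most $1/q$ in total.

\emph{Constant tuples with $\dim\xi_1\ge2$.} These contribute at most $2^{-q}\le1/q$ in total.

\emph{The sign representation in every row.} This occurs only if $n=3$ and $\mu>0$, since otherwise every point in the support of $\nu$ is fixed by a transposition. The sign component of $L^2(\nu)$ is then spanned by the unit vector $\mu^{-1/2}J$, where $J(a,b)\in\{0,\pm1\}$ is congruent to $b-a$ modulo $3$. The matrix $J$ has operator norm $\sqrt3$, so
\[
\|\Psi_\xi\|_2=(\sqrt\mu/6)^q\,|f^{\top}J^{\otimes q}f|\le(\sqrt3/2)^q.
\]
The contribution is at most $(3/4)^q\le2/q$.

\emph{The trivial representation in every row.} Here $\Psi_\xi$ is the conditional expectation of $\Psi$ given the set of rows in which $z^5$ and $z^6$ agree. If $\mu=0$, it is constant and hence orthogonal to $\Phi$. Otherwise, by~\eqref{eq:es},
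\[
\Psi_\xi=\sum_I\|f^{=I}\|_2^2\,\omega_I,\qquad\omega_I=\prod_{r\in I}\omega_r,
\]
where $\omega_r=1$ if $z^5_r=z^6_r$ and $\omega_r=-1/(n-1)$ otherwise. We have $\|\omega_I\|_2^2\le(1-3\mu/4)^{|I|}$. The function $\Phi$ has mean zero, and a fixed non-empty set of rows lies in $sI$ with probability at most $|I|/q$. So Cauchy--Schwarz gives
\[
\E_s\langle\Phi,\omega_{sI}\rangle^2\le\|\omega_I\|_2^2\cdot\E_s\sum_{\emptyset\ne I'\subseteq sI}\|\Phi^{=I'}\|_2^2\le\Big(1-\frac{3\mu}4\Big)^{|I|}\frac{|I|}q\le\frac1{\mu q}\le\frac dq.
\]
By convexity, this case contributes at most $d/q$. The total is at most $(4+d)/q\le5d/q$. \qed

\subsection{Pairwise randomness suffices: The proof of Theorem~\ref{thm:random}}

Let $\delta=n^{-C}$. We use a uniformly random array, and break each agent's ties by an independent uniformly random order of the bundles. An algorithm can generate this order lazily. Equivalently, we break ties before renaming, fix the array, and rename $v_i$ by $g\pi_i$, where $g\in S_m$ is uniform and common to all agents.

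Call a top set \emph{standard} if its size is $\lfloor s\delta n^q/100\rfloor$ for an integer $0\le s\le100/\delta$; we may take $C$ to be an integer. Every top set differs from a standard one by density at most $\delta/100$. A \emph{test} consists of a pattern with denominator at most $1/\delta$ and two standard sizes. There are $n^{O(1)}$ tests, because $[n]^6$ has a bounded number of orbits under relabeling.

Fix the tie-breaking, a test, and agents $i\ne j$. Let $\mathrm{cov}(\alpha,\beta)$ be the covariance in this test for $v_i^\alpha$ and $v_j^\beta$. Then $\mathrm{cov}(\alpha,\beta)^2=\langle\phi(\alpha),\psi(\beta)\rangle$, where $\phi(\alpha)$ and $\psi(\beta)$ are the tensor squares of the two centered indicators and have norm at most $1$. For $\gamma\in\Gamma$, replacing $\beta$ by $\gamma\beta$ moves each top set $T'$ to $\gamma T'$. So for independent uniform $\alpha$ and $\beta$, Lemma~\ref{lem:rename} gives $\langle\E\phi,\E\psi\rangle\le5/(\delta q)$.

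In our setting, $\alpha=g\pi_i$ is uniform and independent of $\pi_i^{-1}\pi_j$, and $\beta=\alpha\,\pi_i^{-1}\pi_j$. Applying the mixing assumption to each coordinate of $\psi-\E\psi$, and then Cauchy--Schwarz, we get
\[
\E\big[\mathrm{cov}(g\pi_i,g\pi_j)^2\big]\le\frac5{\delta q}+\lambda.
\]
Say that the tests \emph{pass} if all of them, for all ordered pairs of agents, have covariance at most $\delta/2$ in absolute value. By Markov's inequality and a union bound, this fails with probability $\lesssim k^2(1/m+\lambda)$. Apply Markov's inequality once more. Except with probability $\lesssim k^2(1/m+\lambda)$, the renamings are such that the tests pass with probability at least $0.9$ over the array and the tie-breaking.

Fix such renamings, any $n$ agents, and any permitted changes to their values. A uniform transversal of a uniform array is a uniform bundle of size $q$. So for large $C'$, with probability at least $0.9$, each of these agents has her values changed on a set of transversals of density at most $\delta/100$. Outside that set, each top set of her changed valuation coincides with a top set of her original one. It therefore differs from a standard top set of the original valuation by density at most $\delta/50$.

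Each of the six bundles is uniform, so these differences move a covariance by at most $6\delta/50$. Hence, with probability at least $0.8$, the $n$ changed valuations are pairwise $\delta$-uncorrelated. Theorem~\ref{thm:main} gives an EF allocation, and finds one with overall probability at least $0.8\cdot3/4>1/2$. \qed

\medskip
The last step also shows that the right side of~\eqref{eq:test} must shrink polynomially for Theorem~\ref{thm:main} to hold. Take pairwise $n^{-C}$-uncorrelated valuations, which exist for large $m$ by the proof above, and give two agents a sufficiently large bonus for the same item. Now no EF allocation exists. Only a $1/n$ fraction of the transversals changed, so all the covariances that were at most $n^{-C}$ in absolute value remain at most $7/n$.

\subsection{Few random bits suffice: The proof of Theorem~\ref{thm:bits}}

Kassabov~\cite{Kas07} proved that the groups $S_m$ have generating sets of bounded size whose Cayley graphs form an expander family. Add inverses, and pad with copies of the identity until they make up at least half of the elements. We obtain absolute constants $d$ and $\lambda_0<1$, with $d$ a power of two, such that every $S_m$ has a multiset of $d$ elements whose uniform distribution is $\lambda_0$-mixing.

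Let $\lambda=n^{-C'-4}$, and choose $s=O(\log n)$ with $\lambda_0^s\le\lambda$ and $d^s\ge n$. The $d^s$ products of $s$ elements of the multiset form a $\lambda$-mixing multiset. Index it as $(g_a)_{a\in\mathbb F}$, where $\mathbb F$ is the field with $d^s$ elements, and fix distinct $w_1,\dots,w_n\in\mathbb F$. For each $(a,b)\in\mathbb F^2$, put the tuple with $\pi_i=g_{a+bw_i}$ on the list. The list has length $d^{2s}=n^{O(1)}$.

In a uniformly chosen tuple, the $\pi_i$ are pairwise independent and $\lambda$-mixing, so each $\pi_i^{-1}\pi_j$ is $\lambda$-mixing. For $m\ge n^{C'+4}$, Theorem~\ref{thm:random} with $k=n$ bounds the fraction of tuples without an EF allocation by $2/n^2\le1/n$.

For the converse, assign agents $2r-1$ and $2r$ to the $r$-th tuple. Let each of them value only the item that her permutation in this tuple renames to item $1$. Under that tuple both want only item $1$, so at least one of them envies its owner. \qed

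\section{Conclusion}

When $n$ divides $m$, the non-existence of envy-free allocations is always witnessed by a correlation between two agents, whatever the valuations are. Random renaming works because it removes these correlations, and pairwise independence and a logarithmic number of random bits are enough to do so.

Two questions remain. The first is the right polynomial: we do not know whether $m=\omega(n^2)$ suffices under pairwise independent renamings. The second is how much correlation can be tolerated. Two agents need only disagree on one balanced split, whereas our theorem asks for near-independence. Our lower bound uses an item that two agents both find indispensable. Does a constant bound on the correlation suffice when no single item has much influence?

\appendix
\section{Omitted proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:hyper}]
Consider first a single pair $(Y,Z)$ with density $k(y,z)\in[0,1+\kappa]$. Normalize so that $\E u=1$. Let $\beta=\|u-1\|_1$, $h=\E[u\log u]$, and $w(z)=\E[u(Y)\mid Z=z]$. With $y$ drawn from the law of $Y$, every constant $s$ satisfies
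\[
w(z)-1=\E_y[(k(y,z)-s)(u(y)-1)].
\]
Taking $s=(1+\kappa)/2$ gives $\|w-1\|_\infty\le(1+\kappa)\beta/2$. Taking $s=1+\kappa$ gives $\|w-1\|_1\le\kappa\beta$, because $\E_z[1+\kappa-k(y,z)]=\kappa$. Pinsker's inequality states that $\beta^2\le2h$, so
\[
\|w\|_2^2\le1+\kappa(1+\kappa)\beta^2/2\le e^{3\kappa h/2}.
\]
On the other hand, Jensen's inequality gives $\E[u\cdot u^{1/\theta-1}]\ge e^{(1/\theta-1)h}$. Hence $\|u\|_{1/\theta}^2\ge e^{2(1-\theta)h}=e^{3\kappa h/2}$, as required.

The general case follows by the standard tensorization argument~\cite{OD14}. Let $p=1/\theta\le2$, and suppose that the conditional expectation operators $Q_1$ and $Q_2$ each satisfy the inequality. By Minkowski's inequality,
\[
\|(Q_1\otimes Q_2)u\|_2\le\big\|\,\|Q_2u\|_{L^p(y_1)}\big\|_{L^2(z_2)}\le\big\|\,\|Q_2u\|_{L^2(z_2)}\big\|_{L^p(y_1)}\le\|u\|_p.
\]
Induction on the number of pairs completes the proof.
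\end{proof}

\end{document}
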